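# Beating the RKHS Norm with the Spectral Lipschitz Certificate Takes Exponentially Many Centres

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness of a kernel machine can be certified by its RKHS norm, or by the top eigenvalue of the Gram matrix of its partial derivatives. The second certificate was proposed as an improvement on the first. We ask how many kernel centres an improvement requires. For the Gaussian kernel in dimension $d$, any constant-factor improvement takes exponentially many, and we find the exact exponent: a factor of two takes $(1.666\ldots)^{d+o(d)}$. With polynomially many centres the best relative improvement has order $d^{-1/2}$, and its constant is a staircase whose steps are the largest zeros of the Hermite polynomials. The exponential barrier extends to a broad class of product kernels, while every non-Gaussian scale mixture of Gaussian kernels gains a constant factor with boundedly many centres.

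## 1 Introduction

A fitted model is eventually used on a distribution other than the one it was trained on. One way to insure against this is to bound its risk over all input distributions within transportation distance $r$ of the training distribution. For a 1-Lipschitz loss and a predictor $f$, this worst-case risk exceeds the ordinary risk by at most $r\operatorname{lip}(f)$. In practice $\operatorname{lip}(f)$ is replaced by a computable upper bound, or *certificate*. Halving the certificate doubles the radius that can be insured at the same price.

Consider a kernel machine $f=\sum_{a=1}^l\gamma_a k(x^a,\cdot)$ with centres $x^a\in\mathbb R^d$, real coefficients, and a translation-invariant kernel with $k(x,x)=1$ and RKHS $\mathcal H$. The classical certificate is

$$\operatorname{lip}(f)\le\kappa\|f\|_{\mathcal H},\tag{N}$$

where $\kappa$ is the Lipschitz constant of the feature map (Shafieezadeh-Abadeh et al., 2019; Reverdi et al., 2026). Cranko et al. (2020, §5) introduced the *spectral certificate*

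$$\operatorname{lip}(f)\le\lambda_{\max}(G^\top G)^{1/2},\qquad (G^\top G)_{ij}=\langle\partial_if,\partial_jf\rangle_{\mathcal H}.\tag{S}$$

They report that it is much smaller than a norm-based bound, and they develop a training method around it for product kernels, chiefly the Gaussian.

For one Gaussian centre the two certificates coincide. With unlimited centres, (S) can be smaller than (N) by any factor. This suggests a question that seems not to have been asked: *how many centres does a given improvement cost?* The quantity to determine is

$$\theta_k(l,d):=\inf\left\{\frac{\lambda_{\max}(G^\top G)}{\kappa^2\|f\|_{\mathcal H}^2}\;:\;f\ne0\text{ has at most }l\text{ centres}\right\}.$$

The best possible ratio of (S) to (N) is $\sqrt{\theta_k(l,d)}$. We assume nothing about the separation of the centres or the size and sign of the coefficients. A lower bound on $\theta_k$ therefore applies to every data set and training algorithm.

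Our first contribution, in Section 3, is the exact exponential cost of a constant-factor improvement for the Gaussian kernel. The lower bound holds in every dimension with no error term. It is proved by turning two copies of the kernel machine into an entangled state of low Schmidt rank.

That bound does not give the right constant when $l$ is polynomial in $d$, which is the practical case. Our second contribution, in Section 4, is the exact first-order answer there. It is constant between consecutive integer powers of $d$, apart from polylogarithmic transition windows. The main tool is a localisation lemma that permits arbitrary cancellation among the terms.

Our third contribution, in Section 5, extends the exponential barrier to other product kernels and shows exactly where it begins for scale mixtures of Gaussians.

## 2 Preliminaries

Logarithms are natural, and $\xi\cdot y=\sum_j\xi_jy_j$ is bilinear also for complex vectors. Let $k(x,x')=\int e^{i\omega\cdot(x-x')}\nu(d\omega)$, where $\nu$ is a symmetric probability measure with covariance $\kappa^2I$. With $p(\omega):=\sum_a\gamma_ae^{i\omega\cdot x^a}$ we have

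$$\|f\|_{\mathcal H}^2=\int|p|^2\,d\nu,\qquad G^\top G=\int\omega\omega^\top|p|^2\,d\nu.\tag{1}$$

The Gaussian kernel $\exp(-|x-x'|^2/2\sigma^2)$ has $\kappa=1/\sigma$. Its $\theta_k$ does not depend on $\sigma$, so we set $\sigma=1$ and write $\theta(l,d)$. If $l\le d$, some unit vector $w$ is orthogonal to all differences of centres. Then $|p|^2$ is independent of $w\cdot\omega$, and (1) gives

$$\theta(l,d)=1\qquad(l\le d).\tag{2}$$

The *Fock space* $\mathcal F_d$ is the Hilbert space of entire functions on $\mathbb C^d$ in which the monomials are orthogonal and $\|y^\alpha\|^2=\alpha!$ (Bargmann, 1961). Its inner product is linear in the first argument and invariant under unitary changes of variable. The adjoint of $\partial_j$ is multiplication by $y_j$. The exponentials $e_\xi(y):=e^{\xi\cdot y}$ satisfy $\langle e_\xi,e_{\xi'}\rangle=e^{\xi\cdot\bar\xi'}$. An *$l$-sum* is a linear combination of at most $l$ of them, and the $\xi$ are its *frequencies*.

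The map $f\mapsto F:=e^{y\cdot y/2}f$ embeds the Gaussian RKHS isometrically in $\mathcal F_d$. Machines with at most $l$ centres correspond to $l$-sums with real frequencies and coefficients. The derivative $\partial_j$ becomes $D_j:=\partial_j-y_j$, and

$$\|D_jF\|^2=\|F\|^2+2\|\partial_jF\|^2-2\operatorname{Re}\langle\partial_j^2F,F\rangle.\tag{3}$$

Write $\Delta:=\sum_j\partial_j^2$. For a unit vector $F$, define its *mean degree* and its *gain* by

$$N(F):=\sum_j\|\partial_jF\|^2,\qquad \Gamma(F):=d-\sum_j\|D_jF\|^2=2\operatorname{Re}\langle\Delta F,F\rangle-2N(F).$$

Both extend to nonzero $F$ by normalisation. For a kernel machine, $\operatorname{tr}(G^\top G)/\|f\|_{\mathcal H}^2=d-\Gamma(F)$.

Finally, let $g(s):=(1+s)\log(1+s)-s\log s$ and

$$E(\theta):=\frac12\,g\!\left(\frac{(1-\theta)^2}{4\theta}\right)\quad(0<\theta\le1),\qquad E(\theta):=0\quad(\theta\ge1).$$

The function $E$ is convex, and strictly decreasing on $(0,1]$.

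The main text contains proof sketches. Full proofs are in the supplementary material.

## 3 Exponentially many centres

**Theorem 1.** *Let $k$ be the Gaussian kernel.*

*(i) Let $f\ne0$ have at most $l$ centres, and let $\theta_1,\dots,\theta_d$ be the eigenvalues of $G^\top G/(\kappa^2\|f\|_{\mathcal H}^2)$. Then*

$$\sum_{j=1}^dE(\theta_j)\le\log l.$$

*In particular, $\theta(l,d)\le\theta$ implies $\log l\ge dE(\theta)$.*

*(ii) For each $\theta\in(0,1)$ there is $C_\theta$ such that, for all large $d$, the condition $\log l\ge dE(\theta)+C_\theta d^{1/3}$ implies $\theta(l,d)\le\theta$.*

*Proof sketch.* For (i), form $\Psi(v,w)=F\big(\frac{v+w}{\sqrt2}\big)F\big(\frac{i(v-w)}{\sqrt2}\big)$. Its Schmidt rank is at most $l^2$, and its Einstein–Podolsky–Rosen (EPR) variances are at most the $\theta_j$. Small EPR variances force a large entanglement entropy. For (ii), take a radial polynomial of nearly optimal gain, sample it as an average of ridge polynomials, and realise each ridge by collinear centres. ∎

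The entropy inequality used in (i) is due to Giedke et al. (2003) for one pair of modes. Its many-mode form is recent (Adesso, 2026; Gao and Adesso, 2026). The reduction to it and the matching construction are ours.

The closest results we know concern *coherent state rank*, since an $l$-sum is a superposition of $l$ coherent states. Cottier and Chabaud (2026) use Hankel matrices to bound the rank needed to approximate one-mode states, including squeezed states. Reardon-Smith (2026) and Wei et al. (2026) prove exponential bounds for Fock states and for tensor powers of non-Gaussian states. Those results concern the approximation of a prescribed state. Theorem 1 assumes only a bound on second moments and determines the exponent exactly.

The same arguments settle the range between polynomial and exponential size.

**Corollary 1.** *If $d\to\infty$ with $\log l/\log d\to\infty$ and $\log l=o(d)$, then*

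$$1-\theta(l,d)\sim\sqrt{\frac{8\log l}{d\log(d/\log l)}}.$$

## 4 Polynomially many centres

Let $z_n$ be the largest zero of the probabilists' Hermite polynomial of degree $n$. Thus $z_2=1$, $z_3=\sqrt3$ and $z_4=\sqrt{3+\sqrt6}$.

**Theorem 2.** *Fix an integer $m\ge1$. As $d\to\infty$,*

$$\theta(l,d)=1-\big(z_{m+1}+o(1)\big)\sqrt{2/d},$$

*uniformly for $(2m+1)(2d)^m\le l\le d^{m+1}/(\log d)^{18m+23}$.*

To first order, then, $d^{1.99}$ optimally placed centres do no better than $6d$.

The difficulty is that an $l$-sum may be spread over many locations and scales, with arbitrary cancellation at each. The next lemma reduces the problem to sums of small mean degree.

**Lemma 1 (Localisation).** *Let $F\neq0$ be an $l$-sum with real frequencies, and let $\lambda>0$. There is a unit $l$-sum $\tilde F$, with possibly complex frequencies, such that*

$$\Gamma(\tilde F)\ge\Gamma(F)-\lambda\log l,\qquad N(\tilde F)\le16d/\lambda^2.$$

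*Proof sketch of Lemma 1 and Theorem 2.* Maximise the gain, penalised by the entropy of an $l\times l$ matrix, over coefficients and dilations. A parabolic maximum principle bounds the mean degree of the recentred maximiser, which proves the lemma.

With $\lambda=\sqrt d/\log^2d$ we lose $o(\sqrt d)$ in gain and reach polylogarithmic mean degree. A trace inequality then shows that $\tilde F$ has almost no component divisible by $(y\cdot y)^{m+1}$. The rest is controlled by a Jacobi matrix of order $m+1$, whose top eigenvalue is $z_{m+1}$. The matching construction places centres along the codewords of a dual BCH code. ∎

Lemma 1 is modelled on entropy-efficient localisation of probability measures (Eldan, 2020). That method needs nonnegative weights, and the matrix entropy is what lets us do without them. The trace inequality is a form of Vybíral's (2020) strengthening of the Schur product theorem; see also Khare (2021).

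Staircases at integer powers of $d$ are known for the risk of kernel regression on random data (Ghorbani et al., 2021), whereas here the centres are chosen optimally. A closer combinatorial analogue is the eigenvalue problem for small subgraphs of the cube (Bollobás et al., 2018).

## 5 Product and radial kernels

**Theorem 3.** *Let $\nu=\nu_0^{\otimes d}$, where $\nu_0$ is a symmetric probability measure with finite variance. Assume that $\nu_0$ has a positive continuous density on $\mathbb R$, or that its support is a lattice $t\mathbb Z$ with $t>0$. For each $\theta\in(0,1)$ there are $c,C>0$, depending only on $\nu_0$ and $\theta$, such that the least $l$ with $\theta_k(l,d)\le\theta$ lies between $e^{cd}$ and $e^{Cd}$.*

*Proof sketch.* Move a little mass of $\nu_0$ towards the origin, in a way that one step of a lazy random walk undoes. By Vybíral's inequality, doing this in all coordinates multiplies $\int|p|^2$ by at most $l$. If $|p|^2\nu$ has small second moments, the factor is exponentially large. ∎

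This covers the periodic kernel considered by Cranko et al. (2020), as well as products of differentiable Matérn kernels. Radial kernels behave differently.

**Proposition 1.** *Let $k(x,x')=\int e^{-t|x-x'|^2/2}\pi(dt)$, where $\pi$ is a probability measure on $(0,\infty)$ with finite mean $\kappa^2$. Put $\theta_0:=\kappa^{-2}\inf\operatorname{supp}\pi$.*

*(i) If $\theta>\theta_0$, there is an $l$ such that $\theta_k(l,d)\le\theta$ for all $d\ge l$.*

*(ii) If $0<\theta<\theta_0$, then $\theta_k(l,d)\le\theta$ implies $\log l\ge dE(\theta/\theta_0)$.*

We have $\theta_0=1$ only when $\pi$ is a point mass. The Gaussian is therefore the only kernel in this family for which every constant-factor improvement has exponential cost.

**Remark.** All our lower bounds on $\theta_k$ hold with $\operatorname{tr}(G^\top G)/d$ in place of $\lambda_{\max}(G^\top G)$. For Theorem 1 this follows from the convexity of $E$. Since

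$$\operatorname{tr}(G^\top G)\le\max_{\|w\|_\infty\le1}w^\top G^\top Gw\le d\,\lambda_{\max}(G^\top G),$$

the results on $\theta_k$ also hold for the corresponding certificates against $\infty$-norm perturbations.

## 6 Numerical consequences

Theorem 1(i) can be evaluated directly. Take $d=784$, as for MNIST. For every Gaussian kernel machine with at most $54{,}000$ centres, at every bandwidth, (S) is at least $0.93$ times (N). Since $E(1/4)=0.5104\ldots$, halving (N) takes more than $10^{173}$ centres.

Figure 2 of Cranko et al. (2020) uses $100$ centres in this dimension, and its norm bound has the constant $\max\{1/\sigma,1\}$. By (2), the exact spectral certificate of such a Gaussian machine is never below (N) with the sharp constant $1/\sigma$. Our results do not cover their inverse kernel, which is not translation invariant. Nor do they dispute the usefulness of (S) as a regulariser.

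## 7 Conclusion

For the Gaussian kernel, the best advantage of the spectral certificate over the RKHS norm is a function of the model size and the dimension. We have determined it to first order at polynomial, intermediate and exponential sizes. For Gaussian machines of subexponential size, a substantially tighter guarantee requires a different certificate.

We have not determined the shape of the transitions near $l=d^m$, or the exact exponent for other product kernels. Our extremal machines also have nearly coincident centres and large coefficients, so well-conditioned machines may need more centres still.

---

# Supplementary Material

## A Preliminaries

Let $\mathcal P_h$ be the space of homogeneous harmonic polynomials of degree $h$. The classical harmonic decomposition writes $\mathcal F_d$ as the orthogonal sum of the spaces $\mathcal F_{h,r}:=(y\cdot y)^r\mathcal P_h$, for $h,r\ge0$. For $P\in\mathcal P_h$,

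$$\Delta\big((y\cdot y)^rP\big)=4r(r-1+h+d/2)\,(y\cdot y)^{r-1}P.$$

The adjoint of $\Delta$ is multiplication by $y\cdot y$. Hence $\Delta:\mathcal F_{h,r}\to\mathcal F_{h,r-1}$ is an isometry multiplied by

$$\beta_{h,r}:=2\sqrt{r(r-1+h+d/2)}.\tag{A.1}$$

Let $(a)_n$ be the rising factorial. The functions $\rho_n:=(y\cdot y)^n/\sqrt{4^nn!\,(d/2)_n}$ are orthonormal, and a finitely supported real unit vector $(v_n)$ satisfies

$$\Gamma\Big(\sum_nv_n\rho_n\Big)=4\sum_{n\ge1}\sqrt{n(n-1+d/2)}\,v_nv_{n-1}-4\sum_nnv_n^2.\tag{A.2}$$

The three-term recurrence of the Hermite polynomials identifies their zeros with the eigenvalues of a Jacobi matrix. This gives

$$z_{m+1}=\max\Big\{2\sum_{r=1}^m\sqrt r\,v_rv_{r-1}:\sum_{r=0}^mv_r^2\le1\Big\}.\tag{A.3}$$

Write $D_w:=\sum_jw_jD_j$ for $w\in\mathbb R^d$. Both constructions use the following standard limit (cf. Marshall and Anand, 2023).

**Lemma 2.** *Let $F(y)=\sum_{i=1}^Mq_i(u_i\cdot y)\ne0$, where $u_i\in\mathbb R^d$ and the $q_i$ are real polynomials of degree at most $n$. Then*

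$$\theta\big((n+1)M,d\big)\le\max_{|w|=1}\|D_wF\|^2/\|F\|^2.$$

*Proof.* The $\mathcal F_d$-valued maps $t\mapsto e_{tu}$ and $t\mapsto D_je_{tu}$ are smooth. Their $r$th derivatives at $0$ are $(u\cdot y)^r$ and $D_j(u\cdot y)^r$. Replace these derivatives by forward differences on the nodes $0,t,\dots,nt$. This gives $(n+1)M$-sums $F_t$, with real frequencies and coefficients, such that $F_t\to F$ and $D_jF_t\to D_jF$ for every $j$. ∎

## B Technical results on the Gaussian kernel

### B.1 Proof of Theorem 1(i)

For a unit vector $\Psi(v,w)\in\mathcal F_d\otimes\mathcal F_d$, let $S(\Psi)$ be the entropy of its squared Schmidt coefficients.

**Lemma 3** (Giedke et al., 2003, Prop. 1; Gao and Adesso, 2026, Thm. 1). *If $N(\Psi)<\infty$, then*

$$S(\Psi)\ge2\sum_{j=1}^dE\big(\|(\partial_{v_j}-w_j)\Psi\|^2\big).$$

We explain how the two cited statements combine. Let $V$ be the quadrature covariance matrix of $\Psi$, and $V_j$ its block for the pair of modes $(v_j,w_j)$. Let $\mathsf G(V)$ be the least entanglement entropy of a pure Gaussian state with covariance $\preceq V$. Parts (c) and (b) of the theorem of Gao and Adesso give

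$$S(\Psi)\ge\mathsf G(V)\ge\sum_j\mathsf G(V_j).$$

The EPR variance of a pair of modes $A,B$ is $\frac12[\operatorname{Var}(X_A-X_B)+\operatorname{Var}(P_A+P_B)]$. It is monotone in the covariance. For $V_j$ it is at most its uncentred version, which equals $\|(\partial_{v_j}-w_j)\Psi\|^2$. Giedke et al. show that a pure two-mode state with EPR variance $\delta$ has entanglement entropy at least $2E(\delta)$. Applying this to the minimiser in each $\mathsf G(V_j)$ gives the lemma.

*Proof of Theorem 1(i).* Rotate and normalise so that $G^\top G$ is diagonal and $\|F\|=1$. Then $\theta_j=\|D_jF\|^2$. The change of variables

$$y=\frac{v+w}{\sqrt2},\qquad y'=\frac{i(v-w)}{\sqrt2}$$

is unitary, so $\Psi(v,w):=F(y)F(y')$ is a unit vector of finite mean degree. It is a sum of at most $l^2$ exponentials, each the product of a function of $v$ and a function of $w$. Hence $S(\Psi)\le2\log l$.

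We have $\partial_{v_j}=(\partial_{y_j}+i\partial_{y'_j})/\sqrt2$ and $\partial_{w_j}=(\partial_{y_j}-i\partial_{y'_j})/\sqrt2$. Therefore

$$\|\partial_{v_j}\Psi\|^2+\|\partial_{w_j}\Psi\|^2=2\|\partial_jF\|^2,\qquad\langle\partial_{v_j}\partial_{w_j}\Psi,\Psi\rangle=\langle\partial_j^2F,F\rangle.$$

Using $\|w_j\Psi\|^2=1+\|\partial_{w_j}\Psi\|^2$ and (3), we obtain

$$\|(\partial_{v_j}-w_j)\Psi\|^2=1+2\|\partial_jF\|^2-2\operatorname{Re}\langle\partial_j^2F,F\rangle=\theta_j.$$

Lemma 3 now gives $\sum_jE(\theta_j)\le\log l$. The last assertion follows because $E$ is continuous and nonincreasing. ∎

### B.2 Proofs of Theorem 1(ii) and Corollary 1

**Lemma 4.** *There is an absolute constant $C$ with the following property. Let $n_0\ge0$ and $L\ge2$ be integers, and put $m=n_0+L$. If $\log l\ge\frac d2g(2m/d)+C\log(dm)$, then*

$$\theta(l,d)\le1-\frac4d\sqrt{n_0(n_0+d/2)}\,\cos\frac\pi L+\frac{4m+1}d.$$

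*Proof.* Put $v_{n_0+j}=\sqrt{2/L}\sin(\pi j/L)$ for $0<j<L$, and $v_n=0$ otherwise. Then $\sum v_n^2=1$ and $\sum v_nv_{n-1}=\cos(\pi/L)$. By (A.2), the polynomial $F_0:=\sum v_n\rho_n$ satisfies

$$\Gamma(F_0)\ge4\sqrt{n_0(n_0+d/2)}\cos(\pi/L)-4m.$$

By rotation invariance, $\|D_wF_0\|^2=1-\Gamma(F_0)/d$ for every unit $w$.

We sparsify $F_0$ by Maurey's sampling argument. Let $u$ be uniform on the unit sphere and put $B_n:=(d/2)_n/(1/2)_n$, which is nondecreasing in $n$. Then

$$\mathbb E(u\cdot y)^{2n}=(y\cdot y)^n/B_n,\qquad\|(u\cdot y)^{2n}\|^2=(2n)!=4^nn!\,(1/2)_n.$$

So the ridge polynomial $F_u:=\sum_nv_n\sqrt{B_n/(2n)!}\,(u\cdot y)^{2n}$ has mean $F_0$ and $\|F_u\|^2\le B_m$.

Set $\epsilon=1/(32d(2m+1))$ and $M=\lceil B_m/\epsilon^2\rceil$. An average of $M$ independent copies of $F_u$ has mean squared error at most $\epsilon^2$. Hence some such average $F$ has $\|F-F_0\|\le\epsilon$, and $F/\|F\|$ is within $2\epsilon$ of $F_0$.

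On polynomials of degree at most $2m$, the operator $D_w$ has norm at most $2\sqrt{2m+1}$. For every unit $w$ it follows that

$$\|D_wF\|^2/\|F\|^2\le\|D_wF_0\|^2+16(2m+1)\epsilon\le1-\Gamma(F_0)/d+1/d.$$

By Lemma 2, $(2m+1)M$ centres suffice.

To bound $M$, note that $m!/(1/2)_m\le2m+1$. The binomial series gives $(d/2)_m/m!\le t^{-m}(1-t)^{-d/2}$ for $0<t<1$. Choosing $t=m/(m+d/2)$ yields $B_m\le(2m+1)\exp(\frac d2g(2m/d))$, which completes the proof. ∎

Let $\vartheta(s):=1+2s-2\sqrt{s(1+s)}$. Then $\vartheta'<0$ on $(0,\infty)$ and $E(\vartheta(s))=g(s)/2$.

*Proof of Theorem 1(ii).* Write $\theta=\vartheta(s)$. In Lemma 4 take $L=\lceil d^{1/3}\rceil$ and $n_0=\lceil sd/2+Ad^{1/3}\rceil$. For each fixed $A>0$ and all large $d$, the resulting bound is at most

$$\vartheta(s+2Ad^{-2/3})+C_sd^{-2/3},$$

where $C_s$ does not depend on $A$. For $A$ large enough this is below $\theta$. The required size is $\log l=\frac d2g(s)+O_\theta(d^{1/3})$. ∎

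*Proof of Corollary 1.* Define $s$ by $\frac d2g(s)=\log l$. Then $s\to0$, and $g(s)\sim s\log(1/s)$ gives

$$s\sim\frac{2\log l}{d\log(d/\log l)}.$$

In particular $sd\to\infty$. Theorem 1(i) gives $1-\theta(l,d)\le1-\vartheta(s)\sim2\sqrt s$.

Conversely, fix $\delta\in(0,1)$ and take $m=\lfloor(1-\delta)sd/2\rfloor$, $L=\lceil\sqrt m\rceil$ and $n_0=m-L$. Then $\frac d2g(2m/d)+C\log(dm)=(1-\delta+o(1))\log l$, so Lemma 4 applies. It gives

$$1-\theta(l,d)\ge(1-o(1))\sqrt{8m/d}\sim2\sqrt{(1-\delta)s}.$$

Let $\delta\to0$. ∎

### B.3 Proof of Lemma 1

If $\Gamma(F)\le\lambda\log l$, take $\tilde F=1$. Otherwise let $x^a$ be the distinct real frequencies of $F$.

**A penalised problem.** Let $K_s:=[e^{s\,x^a\cdot x^b}]_{a,b}$, which is positive definite for $s>0$. For $s\in(0,1]$ and a nonzero complex vector $c$, put $F_{s,c}:=\sum_ac_ae_{\sqrt s\,x^a}$ and

$$Z:=\sum_{a,b}c_a\bar c_b(K_s)_{ab},\qquad W:=\sum_{a,b}c_a\bar c_b\,|x^a-x^b|^2(K_s)_{ab}.$$

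Then $\|F_{s,c}\|^2=Z$ and $\Gamma(F_{s,c})=sW/Z$. For $s_1,s_2>0$ define

$$T:=K_{s_1}^{1/2}\operatorname{diag}(c)K_{s_2}^{1/2},\qquad R:=TT^*,$$

$$H(s_1,s_2,c):=\eta(R):=\operatorname{tr}R\,\log\operatorname{tr}R-\operatorname{tr}(R\log R).$$

Unless stated otherwise, $s_1=s_2=s/2$. Then $\operatorname{tr}R=Z$, and $H/Z\in[0,\log l]$ is the entropy of $R/Z$. Consider

$$J(s,c):=\frac{s^2W-\lambda H}{Z}=s\,\Gamma(F_{s,c})-\lambda\frac HZ.$$

This function is continuous, invariant under scaling of $c$, and at most $sd$. At $s=1$ and the coefficients of $F$, it is at least $\Gamma(F)-\lambda\log l>0$. It therefore attains a positive maximum $J^*$ at some $(s,c)$ with $s\in(0,1]$ and $Z=1$. Write $F_*:=F_{s,c}$. Then

$$\Gamma(F_*)\ge J^*\ge\Gamma(F)-\lambda\log l.\tag{B.1}$$

Discard the frequencies with $c_a=0$. This does not change $J$ on the remaining coefficients, because the nonzero spectrum of $R$ depends only on the corresponding principal submatrix of $K_{s/2}$. Now $R\succ0$, so all the quantities above are smooth near the maximiser.

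**The maximum principle.** For $\zeta\in\mathbb C^d$, replace $c_a$ by $c_ae^{x^a\cdot\zeta}$. Let

$$\mathcal D:=\sum_j\partial_{\zeta_j}\partial_{\bar\zeta_j}-\partial_s.$$

The operator $\mathcal D$ annihilates each function $e^{x^a\cdot\zeta+x^b\cdot\bar\zeta+s\,x^a\cdot x^b}$, so $\mathcal DZ=\mathcal DW=0$.

The function $U:=s^2W-\lambda H-J^*Z$ is nonpositive and vanishes at the maximiser, where $\zeta=0$. At that point its Laplacian in $\zeta$ is nonpositive and $\partial_sU\ge0$, including when $s=1$. Thus $\mathcal DU\le0$. Since $\mathcal D(s^2W)=-2sW$, this reads

$$-\lambda\,\mathcal DH\le2\,\Gamma(F_*).\tag{B.2}$$

**The entropy term.** Exchanging $s_1$ and $s_2$ transposes $T$, so $H$ is symmetric in $(s_1,s_2)$. On the diagonal we therefore have $\partial_sH=\partial_{s_2}H$. With $s_1$ held fixed,

$$R=K_{s_1}^{1/2}\big[c_a\bar c_b\,e^{x^a\cdot\zeta+x^b\cdot\bar\zeta+s_2x^a\cdot x^b}\big]_{a,b}K_{s_1}^{1/2}$$

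satisfies $\sum_j\partial_{\zeta_j}\partial_{\bar\zeta_j}R=\partial_{s_2}R$. The terms of $\mathcal DH$ that involve the first derivative of $\eta$ therefore cancel.

Let $p_\alpha$ be the eigenvalues of $R$, and let $\Lambda(p,q):=(p-q)/(\log p-\log q)$, with $\Lambda(p,p):=p$. The standard formula for the Hessian of a trace function, written in an eigenbasis of $R$, gives

$$-\mathcal DH=\sum_j\left(\sum_{\alpha,\beta}\frac{|(\partial_{\zeta_j}R)_{\alpha\beta}|^2}{\Lambda(p_\alpha,p_\beta)}-|\operatorname{tr}\partial_{\zeta_j}R|^2\right).$$

Here $\partial_{\zeta_j}R=T_jT^*$, where $T_j:=K_{s/2}^{1/2}\operatorname{diag}(c_ax^a_j)K_{s/2}^{1/2}$.

Both $T$ and $T_j$ are complex symmetric. Take a Takagi factorisation $T=Q\Sigma Q^\top$, with $Q$ unitary and $\Sigma=\operatorname{diag}(\sqrt{p_\alpha})$. Then $R=Q\Sigma^2Q^*$ and $Q^*T_jT^*Q=M\Sigma$, where $M:=Q^*T_j\bar Q$ is symmetric. The logarithmic mean is at most the arithmetic mean, so

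$$\sum_{\alpha,\beta}\frac{|M_{\alpha\beta}|^2p_\beta}{\Lambda(p_\alpha,p_\beta)}=\sum_{\alpha,\beta}|M_{\alpha\beta}|^2\frac{p_\alpha+p_\beta}{2\Lambda(p_\alpha,p_\beta)}\ge\operatorname{tr}(T_jT_j^*).$$

Put $b_j:=\langle\partial_jF_*,F_*\rangle$. Expanding the traces gives $\operatorname{tr}(T_jT_j^*)=\|\partial_jF_*\|^2/s$ and $\operatorname{tr}(T_jT^*)=b_j/\sqrt s$. Hence $-\mathcal DH\ge(N(F_*)-|b|^2)/s$. With (B.2) and $s\le1$, we obtain

$$\lambda\big(N(F_*)-|b|^2\big)\le2\,\Gamma(F_*).\tag{B.3}$$

**Recentring.** Let $\tilde F(y):=F_*(y+\bar b)\,e^{-b\cdot y-|b|^2/2}$. This Weyl displacement is unitary and sends $e_\xi$ to a multiple of $e_{\xi-b}$. Thus $\tilde F$ is a unit $l$-sum, and $\partial_j$ acts on it as $\partial_j-b_j$ acts on $F_*$. Consequently

$$\tilde N:=N(\tilde F)=N(F_*)-|b|^2,\qquad\Gamma(\tilde F)=\Gamma(F_*)+2|b|^2-2\operatorname{Re}(b\cdot b)\ge\Gamma(F_*).$$

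With (B.1), this proves the first claim. By Cauchy–Schwarz,

$$|\langle\Delta\tilde F,\tilde F\rangle|=\Big|\sum_j\langle\partial_j\tilde F,y_j\tilde F\rangle\Big|\le\sqrt{\tilde N(\tilde N+d)}\le\tilde N+\sqrt{d\tilde N}.$$

So $\Gamma(\tilde F)\le2\sqrt{d\tilde N}$. Now (B.3) gives $\lambda\tilde N\le4\sqrt{d\tilde N}$, which is the second claim. ∎

### B.4 Proof of Theorem 2

Let $\Pi_n$ be the orthogonal projection onto polynomials of degree at most $n$.

**Lemma 5.** *For every $l$-sum $F$ with complex frequencies and all integers $r,n\ge1$,*

$$\|\Pi_n\Delta^rF\|^2\le e\,l\,(2^rr!)^2(n+1)^{2r}\|F\|^2.$$

*Proof.* Write $F=\sum_ac_ae_{\xi_a}$ and put $q=1/(n+1)$. Fix $\zeta\in\mathbb C$ with $|\zeta|=q$, and choose $\tau$ with $\tau^2=\zeta/2$. Put $w_a:=e^{\zeta\,\xi_a\cdot\xi_a/2}$.

For any scalars $t_a$, the operator $T:=\sum_at_a\langle\,\cdot\,,e_{\overline{\tau\xi_a}}\rangle e_{\tau\xi_a}$ has rank at most $l$, and

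$$\operatorname{tr}T=\sum_at_aw_a,\qquad\|T\|_{\rm HS}^2=\sum_{a,b}t_a\bar t_b\,e^{q\,\xi_a\cdot\bar\xi_b}.$$

Since $|\operatorname{tr}T|^2\le l\|T\|_{\rm HS}^2$, we have $[w_a\bar w_b]\preceq l\,[e^{q\,\xi_a\cdot\bar\xi_b}]$.

Take the Schur product with the positive semidefinite matrix $[e^{(1-q)\xi_a\cdot\bar\xi_b}]$. This shows that

$$\Phi(\zeta):=\sum_ac_a\,e^{\zeta\,\xi_a\cdot\xi_a/2}\,e_{\sqrt{1-q}\,\xi_a}$$

has norm at most $\sqrt l\,\|F\|$ on the circle $|\zeta|=q$.

The function $\Phi$ is entire, and its $r$th Taylor coefficient is $(\Delta^rF)(\sqrt{1-q}\,\cdot)/(2^rr!)$. By Cauchy's estimate this coefficient has norm at most $q^{-r}\sqrt l\,\|F\|$. The dilation multiplies the squared norm of the degree-$j$ component by $(1-q)^j$, which is at least $1/e$ for $j\le n$. ∎

*Proof of the lower bound on $\theta(l,d)$.* It suffices to show that $\Gamma(F)\le(z_{m+1}+o(1))\sqrt{2d}$, uniformly over $l$-sums with real frequencies. Apply Lemma 1 with $\lambda=\sqrt d/\log^2d$. Since $\lambda\log l=o(\sqrt d)$, we may replace $F$ by a unit $l$-sum with complex frequencies and $N:=N(F)\le16\log^4d$.

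Let $v_{h,r}$ be the norm of the component of $F$ in $\mathcal F_{h,r}$, and let $V_r:=(\sum_hv_{h,r}^2)^{1/2}$. Then $\sum_rV_r^2=1$ and $\sum_{h,r}(h+2r)v_{h,r}^2=N$.

We first bound $\varepsilon:=\sum_{r>m}V_r^2$. The components of degree above $n$ have total squared norm at most $N/n$. By (A.1), $\Delta^{m+1}$ multiplies the squared norm of each component with $r>m$ by at least $(2d)^{m+1}$, and the images are orthogonal. Lemma 5 with $n=\lceil\log^9d\rceil$ therefore gives

$$\varepsilon\le\frac Nn+\frac{\|\Pi_n\Delta^{m+1}F\|^2}{(2d)^{m+1}}\le\frac Nn+C_m\frac{l\,n^{2m+2}}{d^{m+1}}=O_m(\log^{-5}d).$$

Next, (A.1) implies $\beta_{h,r}\le\sqrt{2dr}+h+2r$. Also $2\sum(h+2r)v_{h,r}v_{h,r-1}\le2N+2$, by the inequality $2ab\le a^2+b^2$. Using Cauchy–Schwarz in $h$, we get

$$\Gamma(F)\le2\sum_{h\ge0,\,r\ge1}\beta_{h,r}v_{h,r}v_{h,r-1}-2N\le2\sqrt{2d}\sum_{r\ge1}\sqrt r\,V_rV_{r-1}+2.$$

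By (A.3), the terms with $r\le m$ contribute at most $z_{m+1}\sqrt{2d}$. For the others, Cauchy–Schwarz gives

$$\sum_{r>m}\sqrt r\,V_rV_{r-1}\le\sqrt{\varepsilon(1+N)}=O_m(\log^{-1/2}d).\qquad∎$$

*Proof of the upper bound on $\theta(l,d)$.* There is a random vector $u\in\{\pm1\}^d$ that takes at most $(2d)^m$ values and has uniform, $2m$-wise independent coordinates. This is the dual BCH construction (Alon et al., 1986), used for cubature by Kuperberg (2006). For $n\le m$,

$$P_n(y):=\frac{\mathbb E(u\cdot y)^{2n}}{(2n)!}=\sum_{|\alpha|=n}\frac{y^{2\alpha}}{(2\alpha)!}.$$

Compare this with $(y\cdot y)^n/(2^nn!)=\sum_{|\alpha|=n}y^{2\alpha}/(2^n\alpha!)$. The $\binom dn$ terms with $\alpha\in\{0,1\}^d$ agree, and each has squared norm $2^{-n}$. There are $O_m(d^{n-1})$ other terms, each of norm $O_m(1)$. Hence $P_n/\|P_n\|$ is within $O_m(d^{-1/2})$ of $\rho_n$.

Let $v$ attain the maximum in (A.3), and put $F:=\sum_{n\le m}v_nP_n/\|P_n\|$, a unit vector. By (A.1), the quadratic form defining $\Gamma$ has norm $O_m(\sqrt d)$ on polynomials of degree at most $2m$. So (A.2) gives

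$$\Gamma(F)=z_{m+1}\sqrt{2d}+O_m(1).$$

The polynomial $F$ is invariant under signed permutations of the coordinates. The matrix $[\langle D_iF,D_jF\rangle]$ therefore equals $(1-\Gamma(F)/d)I$. Finally, $F$ is a sum of at most $(2d)^m$ real ridge polynomials of degree at most $2m$, so Lemma 2 completes the proof. ∎

## C Proofs for other kernels

### C.1 Proof of Theorem 3

Rescale so that $\kappa=1$. Let $v$ be the density of $\nu_0$ with respect to Lebesgue measure, or counting measure in the lattice case. Fix $\theta<\theta''<\theta'<1$.

**A comparison measure.** Since $\int(\omega^2-\theta')\,d\nu_0>0$, there is an even, continuous, compactly supported $\chi:\mathbb R\to[0,1]$ such that

$$h_0(\omega):=\chi(\omega)(\omega^2-\theta')_+-(\theta'-\omega^2)_+$$

has $\nu_0$-mean zero. To find one, take a wide cutoff and scale it down. Note that $h_0\le\omega^2-\theta'$. By symmetry,

$$u(y):=\frac12\int|\omega-y|\,h_0\,d\nu_0=\frac12\int\Big(\max(|\omega|,|y|)-\max(\sqrt{\theta'},|y|)\Big)h_0\,d\nu_0.$$

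The last integrand is nonnegative and vanishes for large $|y|$. Thus $u$ is nonnegative and compactly supported.

Let $\delta_tu(y):=u(y+t)+u(y-t)-2u(y)$. In the lattice case, $t^{-1}\delta_tu=h_0v$ on $t\mathbb Z$, and we put $w:=u/t$. In the continuous case $u''=h_0v$, so $t^{-2}\delta_tu/v\to h_0$ uniformly as $t\to0$, and we put $w:=u/t^2$ for a small $t$. In both cases

$$h:=\delta_tw/v\ \text{ is bounded},\qquad h(\omega)\le\omega^2-\theta''.$$

Choose $\epsilon>0$ so small that $\epsilon\|h\|_\infty\le1/2$ and $r:=\epsilon w/((1-\epsilon h)v)\le1/4$. Let $\mu:=(1-\epsilon h)\nu_0$, a probability measure. Start at $y\sim\mu$ and jump by $t$ or $-t$, each with probability $r(y)$. The resulting density is $(1-\epsilon h)v+\epsilon\,\delta_tw=v$.

**The lower bound.** Fix $y\in\mathbb R^d$ and make these jumps independently in each coordinate. Because $r\le1/4$, the jump vector has the law of $A-A'$, where $A,A'$ are independent copies of a random vector in $\{0,t\}^d$. Hence

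$$\mathbb E|p(y+A-A')|^2=\sum_{a,b}c_a\bar c_b|M_{ab}|^2,\qquad c_a:=\gamma_ae^{iy\cdot x^a},\quad M_{ab}:=\mathbb Ee^{iA\cdot(x^a-x^b)}.$$

Vybíral (2020) proves that an $l\times l$ positive semidefinite matrix $M$ with unit diagonal satisfies $[|M_{ab}|^2]\succeq\mathbf 1\mathbf 1^\top/l$. So the expectation above is at least $|p(y)|^2/l$. Integrating over $y\sim\mu^{\otimes d}$ gives $\int|p|^2d\mu^{\otimes d}\le l\int|p|^2d\nu$.

For the probability measure $P:=|p|^2\nu/\|f\|_{\mathcal H}^2$, this says $\mathbb E_P\prod_j(1-\epsilon h(\omega_j))\le l$. Apply Jensen's inequality, the bound $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, and (1). We obtain

$$\log l\ge\epsilon\left(d\theta''-\frac{\operatorname{tr}(G^\top G)}{\|f\|_{\mathcal H}^2}\right)-d\epsilon^2\|h\|_\infty^2.$$

If $\theta_k(l,d)\le\theta$, then $\log l\ge d\big(\epsilon(\theta''-\theta)-\epsilon^2\|h\|_\infty^2\big)$. The coefficient of $d$ is positive for small $\epsilon$.

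**The upper bound.** Real linear combinations of cosines are dense among the real even functions in $L^2((1+\omega^2)\nu_0)$. Approximating a narrow bump at $0$ gives such a combination $p_0$ with $\int\omega^2p_0^2\,d\nu_0<\theta\int p_0^2\,d\nu_0$. Suppose $p_0$ has $l_0$ exponential terms. Then $p(\omega)=\prod_jp_0(\omega_j)$ defines a machine with $l_0^d$ centres. By (1), its matrix $G^\top G/\|f\|_{\mathcal H}^2$ is a multiple of the identity, and the multiple is below $\theta$. ∎

### C.2 Proof of Proposition 1

(i) Take all $\gamma_a=1$ and mutually orthogonal centres of squared length $\rho$. With $\delta_{ab}:=x^a-x^b$,

$$G^\top G=\sum_{a,b}\int\big(tI-t^2\delta_{ab}\delta_{ab}^\top\big)e^{-t|\delta_{ab}|^2/2}\,\pi(dt).$$

Dropping the negative semidefinite terms gives

$$\frac{\lambda_{\max}(G^\top G)}{\|f\|_{\mathcal H}^2}\le\frac{\kappa^2+(l-1)\int te^{-\rho t}\,\pi(dt)}{1+(l-1)\int e^{-\rho t}\,\pi(dt)}.$$

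As $l\to\infty$ and then $\rho\to\infty$, the right side tends to $\inf\operatorname{supp}\pi=\theta_0\kappa^2$.

(ii) Define $\theta_l\in(0,1]$ by $dE(\theta_l)=\log l$. Let $f_t$ have the same centres and coefficients as $f$, but with the Gaussian kernel of bandwidth $t^{-1/2}$. Let $G_t$ and $\|f_t\|$ refer to that kernel's RKHS. Theorem 1(i) and the convexity of $E$ give

$$\operatorname{tr}(G_t^\top G_t)\ge d\,t\,\theta_l\|f_t\|^2.$$

Both expressions in (1) are linear in $\nu$, so integrating against $\pi$ gives $\operatorname{tr}(G^\top G)\ge d\,\theta_0\kappa^2\theta_l\|f\|_{\mathcal H}^2$. Thus $\theta_k(l,d)\le\theta$ forces $\theta_l\le\theta/\theta_0$, that is, $\log l\ge dE(\theta/\theta_0)$. ∎
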